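\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{pb}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\allowdisplaybreaks
\begin{document}

\title{Truncated Scheduling for Data Freshness: A Short Optimality Proof for a Guided Draw and a Counterexample for the Uniform Draw}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A base station collects updates from $N$ power constrained sensors over independent, memoryless, lossy channels, and can schedule $M$ sensors per slot. Tang, Wang, Ciblat and Song proposed to generate requests with the optimal relaxed policy and to keep $M$ of them at random. They stated that this policy is asymptotically optimal for the \emph{Age of Information} when $M/N$ is fixed. We show that the statement depends on how the $M$ requests are drawn. For a draw guided by one simulated counter per sensor, we give a short self-contained proof. If all loss probabilities are below one, the relative gap to the optimum is $O(\log M/\sqrt M)$, so the absolute gap vanishes whenever the relaxed optimum stays bounded. The power budgets are exceeded by at most $O(1/\sqrt M)$, and a variant meets them exactly. For a fresh uniform draw in every slot, the statement is false, even for identical sensors with two channel states.
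\end{abstract}

\section{Introduction}
Monitoring systems need recent data from many sensors that share a few channels and have little power. Freshness in such systems is commonly measured by the Age of Information (AoI) \cite{kaul}. Since exact scheduling is impractical in a large network, a standard approach is to impose the bandwidth constraint only on average \cite{whittle}, and then to discard the requests that do not fit into a slot.

In \cite[Theorem 3]{tang}, such a truncated policy is stated to be asymptotically optimal for channels with packet loss. A similar statement is made for error-free Markov channels in \cite{tangjsac}, and for energy harvesting sensors with bounded AoI in \cite{hatami}. The argument in \cite{hatami} is the shortest we know. Like the one in \cite{tang}, it estimates the number of discarded requests under the \emph{relaxed} policy. However, a discarded sensor grows older and requests more often, and this feedback has to be controlled. For restless bandits, \cite{ftva} shows that random tie-breaking can fail, and removes the feedback by following simulated states. That analysis assumes finite state spaces and a synchronization property. In \cite{zhang}, a fixed priority order is analyzed under a mixing assumption. Independent schedules with random offsets are used for recharging bandits in \cite{papa}.

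In this paper, we revisit \cite[Theorem 3]{tang}. The policy there picks $M$ requests ``randomly'', with no distribution specified. Its analysis bounds the rejection probability by $(N-M)/N$ and multiplies this bound over slots, as one would for a fresh uniform draw. \emph{Under that reading the theorem is false} (Theorem~\ref{thm:counter}), so it cannot be proved for an arbitrary draw. We prove its full conclusion, for heterogeneous sensors and under the boundedness conditions used in \cite{tang}, for a particular draw (Theorem~\ref{thm:main}). The rest of the policy is unchanged: requests are generated from the true AoI, and all of them are served when they fit.

The draw favors the sensors that a simulated copy of the relaxed system would schedule. The idea of a simulated copy comes from \cite{ftva}, and our auxiliary policy $\pi_V$ is an adaptation of the policy there. The new step is a pathwise observation (Lemma~\ref{lem:cycle}): every simulated update cycle that ends with a reserved channel contains a real update. It takes the place of any synchronization, mixing or mean-field argument. The proof uses no lemma of \cite{tang}, no Lagrange multiplier and no dynamic programming.

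Section II recalls the model. Section III defines the policies and establishes their guarantees, with the last step in the Appendix. Section IV gives the counterexample, which the proofs in Section III and the Appendix do not use. Section V concludes.

\emph{Notations:} We write $|\mathcal S|$ for the size of a set, $z^+=\max\{z,0\}$, and $\mathbf 1\{\cdot\}$ for an indicator. The sensor index $n$ is dropped when one sensor is under discussion.

\section{System Model}
\subsection{Network Model}
The model is that of \cite{tang}. In slot $t\ge1$, the base station (BS) observes a channel estimate $q_n(t)\in\{1,\dots,Q\}$ for each of the $N$ sensors. The estimates are independent across sensors and slots, and $\Pr(q_n(t)=q)=\eta_{n,q}$. The BS then schedules at most $M\le N$ sensors, and $u_n(t)=1$ indicates that sensor $n$ is among them. A transmission in state $q$ uses power $\omega_q$, where $0<\omega_1<\dots<\omega_Q$. It is lost with probability $\varepsilon_{n,q}$, independently of all else. We write $s_{n,q}=1-\varepsilon_{n,q}$ and assume throughout, as the proof in \cite{tang} does, that
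\[
\rho=\max_{n,q}\varepsilon_{n,q}<1.
\]

\subsection{Age of Information}
A successful transmission is called a \emph{delivery}. The AoI satisfies $x_n(t+1)=1$ if sensor $n$ delivers in slot $t$, and $x_n(t+1)=x_n(t)+1$ otherwise. We take $x_n(1)=1$; other initial values are covered at the end of the Appendix.

\subsection{Problem Formulation}
Sensor $n$ has a power budget $\cE_n>0$. Policies may be randomized and may use the past, but not the future.
\begin{pb}[Primal Scheduling Problem]\label{pb:primal}
Minimize
\[
J(\pi)=\limsup_{T\to\infty}\frac1{NT}\sum_{t=1}^T\sum_{n=1}^N\E_\pi[x_n(t)]
\]
subject to $\sum_nu_n(t)\le M$ for all $t$, and
\[
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E_\pi[u_n(t)\omega_{q_n(t)}]\le\cE_n,\quad\forall n.
\]
\end{pb}

Let $J^*$ be the optimal value, written $J(\pi^*)$ in \cite{tang}. Allowing memory does not change $J^*$. Indeed, drawing each action from its conditional law given the current AoIs and estimates preserves the joint law of state and action in every slot \cite{derman}.

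\section{Problem Resolution}
\subsection{Relaxed Problem}
Let $\mu^n_x$ stand for the fraction of slots in which sensor $n$ has AoI $x$. Let $y^n_{x,q}$ stand for the fraction in which it also has estimate $q$ and is scheduled.
\begin{pb}[Relaxed Scheduling Problem]\label{pb:relaxed}
Minimize $\frac1N\sum_{n,x}x\mu^n_x$ over probability distributions $\mu^n$ on $\{1,2,\dots\}$ and numbers $0\le y^n_{x,q}\le\eta_{n,q}\mu^n_x$, subject to
\begin{subequations}
\begin{gather}
\mu^n_{x+1}=\mu^n_x-\sum_qs_{n,q}y^n_{x,q},\quad\forall n,x,\label{eq:balance}\\
\sum_{x,q}\omega_qy^n_{x,q}\le\cE_n,\ \forall n,\qquad\sum_{n,x,q}y^n_{x,q}\le M.\label{eq:budgets}
\end{gather}
\end{subequations}
\end{pb}

This is the problem solved in \cite{tang}, where the tail of $\mu^n$ is summed in closed form and the last constraint is dualized. Let $J_R$ be its value. Scheduling every sensor with one constant probability shows that
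\begin{equation}\label{eq:JRbound}
J_R\le\frac{1}{(1-\rho)\min\{M/N,\ \min_n\cE_n/\omega_Q\}}.
\end{equation}

The minimum is attained, and $J_R\le J^*$. To see the latter, take a feasible policy of finite cost. Its expected frequencies over $T$ slots satisfy $y\le\eta\mu$, and satisfy Eq.~\eqref{eq:balance} up to $1/T$. Pass to a coordinatewise convergent subsequence. The mean AoI is bounded, so each limit $\mu^n$ is a probability distribution. By Fatou's lemma, the limit satisfies Eq.~\eqref{eq:budgets} and costs at most $J(\pi)$. The same argument applied to a minimizing sequence gives attainment.

Fix any optimal solution. The request probabilities are
\[
p^n_{x,q}=y^n_{x,q}/(\eta_{n,q}\mu^n_x),
\]
with $p^n_{x,q}=1$ if the denominator is zero. For one sensor, put
\[
F_j=\sum_{x>j}\mu_x,\qquad J_n=\sum_{j\ge0}F_j,\qquad L=1/\mu_1 .
\]
Thus $J_n$ is the mean of $\mu$, and $J_R=\frac1N\sum_nJ_n$.

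\subsection{Threshold Structure}
The monotonicity below is stated in \cite[Theorem 1]{tang}. We derive it directly, by moving transmissions to the oldest ages.

\begin{lemma}\label{lem:threshold}
For each $q$, the probability $p_{x,q}$ is nondecreasing in $x$. Moreover, $F_j\le(1-1/L)^j$ and $L\le2J_n$.
\end{lemma}
\begin{IEEEproof}
Let $b_q=\sum_xy_{x,q}\le\eta_q$. Summing Eq.~\eqref{eq:balance} over $x>j$ gives
\begin{equation}\label{eq:tail}
F_j-F_{j+1}=\sum_qs_q\sum_{x>j}y_{x,q}\le\sum_qs_q\min\{b_q,\eta_qF_j\}.
\end{equation}
So $F_{j+1}\ge\Phi(F_j)$, where $\Phi(z)=z-\sum_qs_q\min\{b_q,\eta_qz\}$ is nondecreasing and $0\le\Phi(z)\le z$. Define $F'_0=1$ and $F'_{j+1}=\Phi(F'_j)$. Then $F'_j\le F_j$ by induction. The choice
\begin{align*}
\mu'_x&=F'_{x-1}-F'_x,\\
y'_{x,q}&=\min\{b_q,\eta_qF'_{x-1}\}-\min\{b_q,\eta_qF'_x\}
\end{align*}
is feasible, because it satisfies Eq.~\eqref{eq:balance} and has the same totals $b_q$. Optimality therefore forces $F'=F$. Hence Eq.~\eqref{eq:tail} is tight, and $s_q>0$ gives $\sum_{x>j}y_{x,q}=\min\{b_q,\eta_qF_j\}$ for all $j,q$. If $y_{j,q}>0$, this sum is below $b_q$, so it equals $\eta_qF_j$, and $p_{x,q}=1$ for all $x>j$. Since $\mu_x$ is nonincreasing, our convention at zero denominators also respects monotonicity.

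Next, $\min\{b_q,\eta_qF_j\}\ge b_qF_j$ and $\sum_qs_qb_q=\mu_1$ give $F_{j+1}\le(1-\mu_1)F_j$. Finally, $\mu_x\le\mu_1$ gives $F_j\ge(1-j/L)^+$, whose sum over $j\ge0$ is at least $L/2$.
\end{IEEEproof}

\subsection{Simulated Counters}
The BS keeps a counter $v_n(t)$ for each sensor, with $v_n(1)$ drawn independently from $\mu^n$. In slot $t$ it draws independent uniform variables $U_n(t)\in[0,1)$ and forms
\begin{align*}
\cI(t)&=\{n:U_n(t)<p^n_{x_n(t),q_n(t)}\},\\
\cV(t)&=\{n:U_n(t)<p^n_{v_n(t),q_n(t)}\}.
\end{align*}
Here $\cI(t)$ is the request set of \cite{tang}, and $\cV(t)$ is its simulated counterpart. The \emph{reserved set} $\cR(t)$ is a uniformly random subset of $\cV(t)$ of size $\min\{M,|\cV(t)|\}$.

If sensor $n$ is scheduled, let $\xi_n(t)$ indicate whether its packet arrives. Otherwise, the BS draws $\xi_n(t)$ itself, with the same success probability $s_{n,q_n(t)}$. The counter \emph{resets} in slot $t$, so that $v_n(t+1)=1$, if $n\in\cV(t)$ and $\xi_n(t)=1$. Otherwise it grows by one. A reset is \emph{reserved} if $n\in\cR(t)$.

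The law of $\xi_n(t)$ does not depend on the schedule, so we may regard all triples $(q_n(t),U_n(t),\xi_n(t))$ as drawn in advance. The counters are then independent Markov chains. A counter at $x$ resets with probability $\beta_x=\sum_q\eta_qp_{x,q}s_q$. Eq.~\eqref{eq:balance} reads $\mu_{x+1}=(1-\beta_x)\mu_x$, so the chains are stationary. For the analysis, we extend the counters, $\cV(t)$ and $\cR(t)$ stationarily to all $t\in\mathbb Z$.

Fix a sensor $n$ and a slot $t$. Let $\tau_1>\tau_2>\cdots$ be its reset slots before $t$, so that $v(t)=t-\tau_1$. Each gap $\tau_j-\tau_{j+1}$ has mean $L$. This is the standard fact that the mean return time to a state is the inverse of its stationary probability, applied to the time-reversed chain \cite{norris}. Let $\tau_K$ be the latest reserved reset before $t$, and put
\[
\delta=\frac{3}{2\sqrt M}.
\]

\begin{lemma}\label{lem:reserve}
In each slot, the counter has a reserved reset with probability at least $(1-\delta)\mu_1$. Moreover,
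\[
\E[\tau_1-\tau_K]\le\delta L,\qquad\E[\tau_2-\tau_{K+1}]\le\delta L.
\]
\end{lemma}
\begin{IEEEproof}
Let $W(\tau)=(|\cV(\tau)\setminus\{n\}|+1-M)^+$ and $r(\tau)=W(\tau)/(M+W(\tau))$. Given all the sets $\cV(\cdot)$ and all resets, the reset at $\tau_i$ is unreserved with probability $r(\tau_i)$, independently over $i$. The process $r(\cdot)$ is stationary and independent of the resets of sensor $n$.

The size of $\cV(\tau)\setminus\{n\}$ is a sum of independent Bernoulli variables. Its mean, and hence its variance, is at most $M$ by Eq.~\eqref{eq:budgets}. Therefore $\E[W]\le1+\sqrt M/2$, and
\begin{equation}\label{eq:geom}
\sum_{j\ge1}\E[r^j]=\E[W]/M\le\delta.
\end{equation}
In particular $\E[r]\le\delta$, which is the first claim. The inequality of arithmetic and geometric means gives $\prod_{i\le j}r(\tau_i)\le\frac1j\sum_{i\le j}r(\tau_i)^j$, so
\[
\Pr(K>j\mid\tau_1,\tau_2,\dots)\le\E[r^j].
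\]
Thus $K$ is finite, and for $l\in\{0,1\}$,
\[
\tau_{1+l}-\tau_{K+l}=\sum_{j\ge1}(\tau_{j+l}-\tau_{j+l+1})\mathbf 1\{K>j\}
\]
has mean at most $L\sum_j\E[r^j]\le\delta L$.
\end{IEEEproof}

Let $\pi_V$ be the policy that schedules exactly $\cR(t)$. It already shows that the relaxation is nearly tight.

\begin{theorem}\label{thm:virtual}
If $\rho<1$, then $\pi_V$ satisfies all constraints of Problem~\ref{pb:primal}, and
\[
J_R\le J^*\le J(\pi_V)\le\Big(1+\frac3{\sqrt M}\Big)J_R.
\]
\end{theorem}
\begin{IEEEproof}
We have $|\cR(t)|\le M$. Since $\cR(t)\subseteq\cV(t)$, the expected power in each slot is at most $\sum_{x,q}\omega_qy_{x,q}\le\cE_n$. Every reserved reset in a slot $\tau\ge1$ is a delivery, and $x(t)\le t$ always holds. Hence $x(t)\le t-\tau_K=v(t)+(\tau_1-\tau_K)$. Lemmas~\ref{lem:threshold} and~\ref{lem:reserve} give $\E[x(t)]\le J_n+\delta L\le(1+2\delta)J_n$.
\end{IEEEproof}

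\subsection{Proposed Scheduling Algorithm}
We now turn to the policy of \cite{tang}, which acts on the true AoI.

\begin{definition}
A \emph{truncated policy} schedules all of $\cI(t)$ if $|\cI(t)|\le M$, and a random $M$-element subset of $\cI(t)$ otherwise. Under the \emph{uniform draw} $\hat\pi_U$, this subset is uniform, given all that precedes the draw. Under the \emph{guided draw} $\hat\pi_G$, it is uniform among the $M$-element subsets of $\cI(t)$ that contain $\cI(t)\cap\cR(t)$.
\end{definition}

The guided draw is well defined because $|\cR(t)|\le M$. It always schedules $\cI(t)\cap\cR(t)$, which has the following consequence.

\begin{lemma}\label{lem:cycle}
Let $0\le\tau'<\tau$ be consecutive resets of a counter, the second one reserved. Under $\hat\pi_G$, the sensor delivers in one of the slots $\tau'+1,\dots,\tau$.
\end{lemma}
\begin{IEEEproof}
Suppose it does not deliver in slots $\tau'+1,\dots,\tau-1$. Then $x(\tau)\ge\tau-\tau'=v(\tau)$. As $p$ is nondecreasing in the age, $n\in\cV(\tau)$ implies $n\in\cI(\tau)$. The sensor is also in $\cR(\tau)$, so it is scheduled. It delivers because $\xi_n(\tau)=1$.
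\end{IEEEproof}

\begin{theorem}\label{thm:main}
If $\rho<1$, then for all $N$ and $M$,
\begin{equation}\label{eq:main}
|J(\hat\pi_G)-J^*|\le\frac{6\ln M+21}{\sqrt M}\,J_R,
\end{equation}
and the average power of sensor $n$ under $\hat\pi_G$ is at most $\cE_n+\delta\omega_Q$. In particular, if $M/N$ is fixed and $J_R$ stays bounded, then
\[
\lim_{N\to\infty}\big(J(\hat\pi_G)-J^*\big)=0.
\]
\end{theorem}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

The proof in \cite{tang} takes $\rho<1$ and a threshold $X$, beyond which every sensor always requests, to be independent of $N$. Under these conditions $F_{X+j}\le\rho^j$, so $J_R\le X+1/(1-\rho)$. Eq.~\eqref{eq:main} then gives the rate $O(\log N/\sqrt N)$ claimed there.

By Eq.~\eqref{eq:JRbound}, $J_R$ is also bounded if $M/N$, $1-\rho$ and $\min_n\cE_n$ are bounded away from zero. In that case the excess power can be removed, for large $M$, by solving Problem~\ref{pb:relaxed} with budgets $\cE_n-\delta\omega_Q$. This changes $J_R$ by $O(\delta)$, because $J_R$ is convex in the budgets and stays bounded when they are halved.

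\section{Counterexample for the Uniform Draw}
Consider identical sensors with $Q=2$, $\omega_q=q$ and $\cE_n=2$, so that the power constraints always hold. Put
\[
\eta=10^{-4},\quad s=10^{-6},\quad k=10^5,\quad\sigma=\eta+(1-\eta)s.
\]
State $1$ has probability $\eta$ and no loss. State $2$ has success probability $s$. Consider the rule
\begin{equation}\label{eq:rule}
p_{x,1}=1,\qquad p_{x,2}=\mathbf 1\{x>k\}.
\end{equation}
Under this rule a sensor delivers with probability at least $\eta$ in every slot, so $F_j\le(1-\eta)^j$ and its mean AoI is at most $10^4$. It transmits in a fraction $\alpha=\eta+(1-\eta)F_k$ of the slots. This number is rational, and $\alpha\le\eta+e^{-10}<1.5\cdot10^{-4}$. Since $\sigma<1.01\cdot10^{-4}$,
\begin{equation}\label{eq:small}
k\sigma\alpha<1/600.
\end{equation}
We set $M=\alpha N$, and let $N$ grow through the values for which this is an integer.

\begin{theorem}\label{thm:counter}
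In this network $M/N$, $\rho<1$ and the threshold $X=k+1$ do not depend on $N$, but
\[
\liminf_{N\to\infty}J(\hat\pi_U)\ge5\cdot10^4,\qquad\limsup_{N\to\infty}J^*\le10^4 .
\]
\end{theorem}

We first identify the relaxed optimum. We then show that the uniform draw keeps the network jammed almost all the time. The mechanism resembles the bistability of ALOHA with an age threshold \cite{yavascan}.

\subsection{Single Sensor Scheduling Strategy}
\begin{lemma}\label{lem:unique}
The unique optimum of Problem~\ref{pb:relaxed} for this network assigns the rule in Eq.~\eqref{eq:rule} to every sensor.
\end{lemma}
\begin{IEEEproof}
Define $h$ by $h(1)=0$ and $h(x+1)=h(x)+\Delta_x$, where
\[
\Delta_x=\begin{cases}1/\sigma,&x>k,\\1/\sigma+\sigma-\eta,&x=k,\\1+(1-\eta)\Delta_{x+1},&x<k.\end{cases}
\]
Backward induction gives $1/\sigma\le\Delta_x\le1/\eta$ for all $x$. Let $C=s(h(k+1)+1)$ and $c_{x,q}=C-s_qh(x+1)$, with $s_1=1$ and $s_2=s$. Since $C\le s(k/\eta+1)<1001<h(2)$, we have $c_{x,1}<0$ for all $x$. Also $c_{x,2}>0$ for $x\le k$, and $c_{x,2}<0$ for $x>k$. So $c_{x,q}$ is negative where $p_{x,q}=1$ and positive where $p_{x,q}=0$.

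The quantity $g=x+\Delta_x+\sum_q\eta_qp_{x,q}c_{x,q}$ does not depend on $x$. Indeed, its increment from $x$ to $x+1$ is
\[
1+(1-\eta)\Delta_{x+1}-\Delta_x
\]
for $x<k$, is $1/\sigma+\sigma-\eta-\Delta_k$ for $x=k$, and is $1-\sigma\Delta_{x+1}$ for $x>k$. All three vanish.

Take any feasible $(\mu,y)$ for one sensor, with finite mean. Multiplying Eq.~\eqref{eq:balance} by $h(x+1)$ and summing gives $\sum_x\mu_x\Delta_x=\sum_{x,q}y_{x,q}(C-c_{x,q})$. Averaging $g$ over $\mu$ then yields
\[
\sum_xx\mu_x+C\sum_{x,q}y_{x,q}-g=\sum_{x,q}(y_{x,q}-\eta_q\mu_xp_{x,q})c_{x,q}.
\]
Every term on the right is nonnegative, and all vanish only under Eq.~\eqref{eq:rule}. Average over the sensors and use the bandwidth constraint. The objective is at least $g-C\alpha$, with equality exactly when all sensors follow Eq.~\eqref{eq:rule}.
\end{IEEEproof}

Thus $J_R\le10^4$, and Theorem~\ref{thm:virtual} gives the bound on $J^*$ in Theorem~\ref{thm:counter}.

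\subsection{Multiple Sensor Average AoI Performance}
It remains to bound $J(\hat\pi_U)$ from below. Let $Y(t)$ count the sensors with AoI above $k$. All of them request, so $|\cI(t)|\ge Y(t)$. The variables $\xi_n(t)$ are independent with mean $\sigma$. Given the past and all channel variables of slot $t$, the uniform draw schedules a given set $\mathcal S$ of sensors with probability at most $(M/Y(t))^{|\mathcal S|}$. Therefore
\begin{equation}\label{eq:set}
\Pr(\text{all of $\mathcal S$ deliver in slot $t$}\mid\text{past})\le\Big(\frac{\sigma M}{Y(t)}\Big)^{|\mathcal S|}.
\end{equation}
Divide time into frames of $k$ slots. Call a frame \emph{jammed} if it contains at most $N/4$ deliveries.

\emph{Leaving a jam.} Let $d(t)$ be the number of deliveries in slot $t$. Write $e^{4d(t)}$ as the sum of $(e^4-1)^{|\mathcal S|}$ over all sets $\mathcal S$ of delivering sensors. Whenever $Y(t)\ge N/2$, Eq.~\eqref{eq:set} gives
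\[
\E[e^{4d(t)}\mid\text{past}]\le(1+2e^4\sigma\alpha)^N\le e^{2e^4\sigma\alpha N}.
\]
Condition on a history in which frame $i$ is jammed. Let $D$ count the deliveries in frame $i+1$, stopping after the first slot in which the count exceeds $N/4$. Each counted slot has at most $N/2$ deliveries in the $k$ slots before it, so it has $Y(t)\ge N/2$. By Eq.~\eqref{eq:small}, $\E[e^{4D}]\le e^{2e^4k\sigma\alpha N}\le e^{0.2N}$. By Markov's inequality, frame $i+1$ fails to be jammed with probability at most $e^{-0.8N}$.

\emph{Entering a jam.} Condition on any history up to the end of frame $i$, and fix $\lceil N/50\rceil$ sensors. With probability
\[
(1-\sigma)^{2k\lceil N/50\rceil}\ge e^{-21\lceil N/50\rceil},
\]
they all have $\xi_n(t)=0$ throughout frames $i+1$ and $i+2$. On this event, $Y(t)\ge N/50$ throughout frame $i+2$. The event is independent of the other sensors' channel variables and of the randomness used for the draws. Given the event, each other sensor thus delivers with probability at most $50\sigma\alpha$ in each slot of frame $i+2$. The expected number of deliveries in that frame is at most $50k\sigma\alpha N\le N/12$, so it is jammed with probability at least $2/3$. Altogether, for large $N$, frame $i+2$ is jammed with probability at least $e^{-0.6N}$.

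\emph{Long-run behavior.} Let $a_i$ be the probability that frame $i$ is not jammed. The two estimates give
\[
a_{i+2}\le(1-e^{-0.6N})a_i+2e^{-0.8N},
\]
so $\limsup_ia_i\le2e^{-0.2N}$. If frames $i$ and $i+1$ are both jammed, then $Y(t)\ge N/2$ throughout frame $i+1$. Hence, for large $N$,
\[
J(\hat\pi_U)\ge\frac k2\big(1-4e^{-0.2N}\big),
\]
which completes the proof of Theorem~\ref{thm:counter}.\hfill\IEEEQED

The example locates the gap in \cite{tang}. The mean of the overflow $(|\cI(t)|-M)^+$ is at most $\sqrt M/2$ under the stationary relaxed policy, where that paper estimates it. Under $\hat\pi_U$, its long-run mean is of order $N$.

\section{Conclusion}
The asymptotic optimality stated in \cite{tang} holds when excess requests are discarded by the guided draw, provided that loss probabilities are below one and the relaxed optimum stays bounded. The proof rests on a variance bound and on the fact that each reserved counter cycle contains a delivery. With the uniform draw the statement fails in general. Our example uses strongly state-dependent losses. We do not decide whether the uniform draw is asymptotically optimal when losses do not depend on the channel state.

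\appendix[Proof of Theorem~\ref{thm:main}]
Fix a sensor, and write $\langle f\rangle_T=\frac1T\sum_{t=1}^T\E[f(x(t))]$ under $\hat\pi_G$.

\emph{The AoI has nearly the relaxed distribution.} Let $\nu_j=\liminf_T\langle\mathbf 1\{\cdot=j\}\rangle_T$. By Lemma~\ref{lem:cycle}, the number of deliveries in slots $1,\dots,T$ is at least the number of reserved resets in those slots minus one. Lemma~\ref{lem:reserve} then gives $\nu_1\ge(1-\delta)\mu_1$. A delivery requires a request, so at AoI $j$ it has probability at most $\beta_j$. Hence $\nu_{j+1}\ge(1-\beta_j)\nu_j$. Since $\mu_{j+1}=(1-\beta_j)\mu_j$, induction gives
\[
\nu_j\ge(1-\delta)\mu_j,\quad\forall j.
\]
By Fatou's lemma, $J(\hat\pi_G)\ge(1-\delta)J_R$. For $0\le f\le B$, Fatou's lemma applied to $B-f$ gives
\begin{equation}\label{eq:bounded}
\limsup_{T\to\infty}\langle f\rangle_T\le\sum_xf(x)\mu_x+\delta B.
\end{equation}
Taking $f(x)=\sum_q\eta_qp_{x,q}\omega_q$ and $B=\omega_Q$ proves the power bound.

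\emph{Large AoI values contribute little.} Put $Z=t-\tau_2$. If $\tau_{K+1}\ge0$, apply Lemma~\ref{lem:cycle} to $\tau_{K+1}<\tau_K$. Otherwise, use $x(t)\le t$. In both cases,
\[
x(t)\le t-\tau_{K+1}=Z+(\tau_2-\tau_{K+1}).
\]
If $Z>2j$, then one half of the $2j$ slots before $t$ contains no reset. By stationarity and Lemma~\ref{lem:threshold}, $\Pr(Z>2j)\le2F_j\le2(1-1/L)^j$. With $A=\lceil L\ln M\rceil$,
\[
\E[(Z-2A)^+]\le4\sum_{j\ge A}(1-1/L)^j\le4L/M.
\]
Now split
\[
x(t)\le\min\{x(t),2A\}+(Z-2A)^++(\tau_2-\tau_{K+1}).
\]
Bound the first term by Eq.~\eqref{eq:bounded} and the last by Lemma~\ref{lem:reserve}. Since $1/M\le\delta$ and $1\le L\le2J_n$, the average AoI of the sensor is at most
\[
J_n+2A\delta+\frac{4L}M+\delta L\le J_n+2\delta(2\ln M+7)J_n.
\]
Averaging over the sensors, we obtain
\[
(1-\delta)J_R\le J(\hat\pi_G)\le\Big(1+\frac{6\ln M+21}{\sqrt M}\Big)J_R.
\]
Together with $J_R\le J^*\le(1+2\delta)J_R$ from Theorem~\ref{thm:virtual}, this proves Eq.~\eqref{eq:main}.\hfill\IEEEQED

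For any other fixed initial AoI, the pathwise bounds on $x(t)$ here and in Theorem~\ref{thm:virtual} gain the term $x(1)\mathbf 1\{\tau_{K+1}<0\}$. Its mean tends to zero as $t\to\infty$, so the results are unchanged.

\end{document}
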